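# The Kanzow–Jiang Continuation Method under a Weak Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuation method of Kanzow and Jiang has a barrier parameter $\mu$ and a regularization parameter $\varepsilon$. For solvable monotone variational inequalities satisfying the linear independence constraint qualification (LICQ), its iterates are bounded and accumulate at KKT-points if $\mu=O(\varepsilon)$. We replace monotonicity by a weak Minty condition with constant $\rho$. We assume a Slater point and, on unbounded sets, $\rho\ell<1$ for a local one-sided Lipschitz constant $\ell$. For affine constraints and maps that are uniformly Hölder smooth of order $s\in[1,2]$, the conclusion holds for all such problems if and only if $\mu=O(\varepsilon^{1/2+1/s})$. For locally smooth nonlinear data with LICQ at the solutions, the same coupling with a small constant yields a bounded sequence of iterates. With $o$ in place of $O$, these iterates converge to the weak Minty solution, provided it has least norm. Under a local cohypomonotonicity condition and more smoothness, they are unique within a ball and lie on a smooth path.

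**Key words.** Variational inequality problems, weak Minty condition, cohypomonotone operators, continuation methods, randomized rounding.

**AMS subject classifications.** 90C33, 65K15, 65H20.

**Abbreviated title.** Weak Minty Variational Inequalities.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous and let $X=\{x\mid g(x)\ge0\}$, where the functions $g_i$, $i\in I:=\{1,\dots,m\}$, are concave and continuously differentiable. The *variational inequality problem* VIP$(X,F)$ asks for a point $x^*\in X$ with
$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in X.$$
Complementarity problems have this form, as do the first order conditions of optimization and min-max problems over convex sets.

Building on Chen and Harker [5], Kanzow and Jiang [10] approximate VIP$(X,F)$ by the problems PVIP$(X,F,\mu,\varepsilon)$:
$$F(x)+\varepsilon x-\nabla g(x)^Ty=0,\quad z=g(x),\quad y,z>0,\quad y_iz_i=\mu\ \ (i\in I).\tag{1}$$
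Their main result [10, Theorem 3.11] assumes that $F$ is monotone, that a solution exists and that LICQ holds throughout $X$. Then (1) is uniquely solvable. If $\mu_k,\varepsilon_k\to0$ with $\mu_k=O(\varepsilon_k)$, its solutions remain bounded and accumulate only at KKT-points.

Related trajectories have since been studied for $P_0$- and $P_*$-problems [9, 18], and homotopy methods for nonmonotone problems under conditions at infinity [17]. Regularization without a barrier has been extended to nonmonotone problems in [11], and to dynamical systems governed by comonotone operators in [16].

Much recent work on nonmonotone problems assumes instead the *weak Minty condition* [7, 14], or the stronger property of *cohypomonotonicity* [2, 6, 13]. Both involve a constant $\rho\ge0$. For instance, Alacaoglu, Kim and Wright [1] treat $\ell$-Lipschitz maps with $\rho\ell<1$, using projections onto $X$. We know of no convergence theory for (1) in this setting. The difficulty is that the weak Minty condition concerns exact normal vectors of $X$, whereas the vector $-\nabla g(x)^Ty$ in (1) is only approximately normal.

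We extend the boundedness and accumulation result of [10] to this setting without changing the method. We assume a Slater point and a weak Minty solution that is *proper* (Definition 2.1), which covers the case $\rho\ell<1$. Theorem 3.7 gives the following couplings.

| | Assumption | Coupling | Uniform version |
|---|---|---|---|
| (A) | $\rho=0$ | $\mu=O(\varepsilon)$ | no further condition |
| (B) | $F$ locally Lipschitz | $\mu=O(\varepsilon^2)$ | $F$ Lipschitz on $X$ |
| (C) | $F,\nabla g$ locally smooth of order $s\in[1,2]$; $g$ affine or LICQ at the solutions | $\mu=O(\varepsilon^{1/2+1/s})$ | $g$ affine, $F$ uniformly smooth on $X$ |

In the uniform versions, any constant is allowed in the coupling and all solutions of (1) stay bounded. Otherwise the constant must be small, and we obtain solutions in a fixed ball.

Case (A) contains the theorem of [10]. It and case (B) follow from standard arguments. The main contribution is case (C), together with the optimality of its exponent for every $s$. Thus the rule $\mu=O(\varepsilon)$ survives for $s=2$, but can lead to divergence for continuously differentiable $F$. Neither strict complementarity nor isolatedness of solutions is assumed.

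The proof represents a solution of (1), up to a small error, as an average of exactly complementary points. This is randomized rounding in the sense of [15], and it is related to the use of concavity in exact penalization [12].

Section 2 collects the tools, and Section 3 proves the main theorem. Section 4 establishes uniqueness and smoothness of the path under stronger assumptions. Section 5 is devoted to sharpness, and Section 6 lists what remains open.

## 2 Background Material

Throughout, we assume that there is a *Slater point* $x^\circ$, i.e., $g(x^\circ)>0$. This is necessary for (1) to be solvable. LICQ holds at $x\in X$ if the gradients $\nabla g_i(x)$, $i\in I(x):=\{i\mid g_i(x)=0\}$, are linearly independent. LICQ at a single point already implies that a Slater point exists.

We write $S$ for the solution set, $N_X$ for the normal cone, and
$$T:=F+N_X,\qquad L(x,y):=F(x)-\nabla g(x)^Ty.$$
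By concavity,
$$x\in X,\ \ y\ge0,\ \ y^Tg(x)=0\quad\Longrightarrow\quad L(x,y)\in T(x).\tag{2}$$
If in addition $L(x,y)=0$, then $(x,y,g(x))$ is a *KKT-point* and $x\in S$.

**2.1 Definition.** A point $x^*\in S$ is a *weak Minty solution* with constant $\rho\ge0$ if
$$v^T(x-x^*)\ge-\rho\|v\|^2\quad\text{for all }x\in X,\ v\in T(x).\tag{3}$$
We call it *proper* if $X$ is bounded, or if there is an $\ell\ge0$ with $\rho\ell<1$ and
$$F(x)^T(x-x^*)\ge-\ell\|x-x^*\|^2\quad\text{for all }x\in X\text{ near }x^*.\tag{4}$$

Any local Lipschitz constant of $F$ at $x^*$ satisfies (4). For $\rho=0$ we obtain the classical *Minty solutions*, which are proper with $\ell=0$. Every solution of a monotone or pseudomonotone problem is a Minty solution.

**2.2 Definition.** Let $1\le s\le2$. A map $G$ is *$s$-smooth* on a convex set if it is Lipschitz there and, when $s>1$, has a Jacobian that is bounded and Hölder continuous with exponent $s-1$ there. It is *locally $s$-smooth* if this holds on every ball.

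Such a map satisfies
$$\|G(x')-G(x)-A(x'-x)\|\le c\|x'-x\|^s,\tag{5}$$
with $A=\nabla G(x)$ if $s>1$ and $A=0$ if $s=1$.

Let $B:=-\sum_i\log g_i$, with value $+\infty$ outside $\{g>0\}$. For $\mu>0$, let $P_\mu(q)$ be the minimizer of $\frac12\|\cdot-q\|^2+\mu B$. Let $P_0$ be the projection onto $X$. These are proximal maps and hence nonexpansive.

**2.3 Lemma.** *We have $\|P_\mu(q)-P_0(q)\|^2\le m\mu$, and $P_\mu(q)$ is continuous in $(\mu,q)\in[0,\infty)\times\mathbb R^n$.*

*Proof.* Let $\mu>0$, $x=P_\mu(q)$, $\hat x=P_0(q)$ and $y_i=\mu/g_i(x)$. Then $q-x=-\nabla g(x)^Ty$, so concavity gives
$$(q-x)^T(\hat x-x)\le y^T(g(x)-g(\hat x))\le m\mu.$$
Adding $(q-\hat x)^T(x-\hat x)\le0$ proves the bound. For $x'=P_{\mu'}(q)$ with $\mu'>0$, monotonicity of $\nabla B$ gives $((q-x)/\mu-(q-x')/\mu')^T(x-x')\ge0$. Hence $\|x-x'\|\le|1-\mu'/\mu|\,\|q-x\|$. These two bounds and nonexpansiveness imply continuity. □

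For a continuous map $G$, put
$$H_\mu[G](x):=x-P_\mu(x-G(x)).$$
The zeros of $H_0[G]$ are the solutions of VIP$(X,G)$. For $\mu>0$, the zeros of $H_\mu[F+\varepsilon\,\mathrm{Id}]$ are the $x$-parts of the solutions of (1).

We use the following properties of the Brouwer degree on bounded open sets [8, Section 2.1]. It is invariant under homotopies without zeros on the boundary, and under removal of closed sets containing no zeros. A nonzero degree implies that a zero exists. If all zeros of a $C^1$ map are nonsingular, the degree is the sum of the signs of their Jacobian determinants.

## 3 Continuation Method

Let $\varphi_\mu(a,b):=a+b-\sqrt{(a-b)^2+4\mu}$ and $w=(x,y,z)$. In [10], system (1) is written as
$$\Phi(w;\mu,\varepsilon):=\big(L(x,y)+\varepsilon x,\ \ g(x)-z,\ \ (\varphi_\mu(y_i,z_i))_{i\in I}\big)=0.$$
The continuation method [10, Algorithm 3.3] chooses positive null sequences $\{\mu_k\},\{\varepsilon_k\}$ and computes a zero $w^k$ of $\Phi(\cdot;\mu_k,\varepsilon_k)$ for each $k$.

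Given a weak Minty solution with constant $\rho$, we consider three alternative assumptions, each with its own exponent $\theta$.

- **(A)** $\rho=0$. Here $\theta:=1$.
- **(B)** $F$ is locally Lipschitz. Here $\theta:=1/2$.
- **(C)** $F$ and $\nabla g$ are locally $s$-smooth for some $s\in[1,2]$, and either $g$ is affine or LICQ holds at every point of $S$. Here $\theta:=2s/(s+2)$.

Assumption (B) holds *uniformly* if, in addition, $F$ is Lipschitz on $X$. Assumption (C) holds *uniformly* if, in addition, $g$ is affine and $F$ is $s$-smooth on $X$. Assumption (A) always counts as uniform.

The first lemma reduces the analysis to bounding the $x$-part.

**3.1 Lemma.** *For each $R$, the solutions of (1) with $\|x\|\le R$ and $\mu,\varepsilon\le1$ form a bounded set. Their accumulation points as $\mu,\varepsilon\to0$ are KKT-points.*

*Proof.* Concavity and (1) give
$$y^Tg(x^\circ)\le y^Tg(x)+y^T\nabla g(x)(x^\circ-x)=m\mu+(F(x)+\varepsilon x)^T(x^\circ-x).$$
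This bounds $y$. The rest follows by continuity. □

Rounding will take place in coordinates in which the nearly active constraints are linear.

**3.2 Definition.** Let $K\ge1$. A *$K$-chart* at $x\in X$ consists of a set $J\subseteq I$, a vector $t\in\mathbb R^N_+$ with $N\le K$, and a $C^1$ map $\Theta$ from $Q:=\{t'\ge0\mid\|t'-t\|_\infty\le1/K\}$ into $X$, such that:

- $\Theta(t)=x$, and $\nabla\Theta$ is bounded by $K$ and Lipschitz with constant $K$;
- $g_i(x)\ge1/K$ for $i\notin J$;
- $g_i(\Theta(t'))=\sum_rb_{ir}t'_r$ on $Q$ for $i\in J$, where each $b_{ir}$ is zero or at least $1/K$.

A $K$-chart restricts to a $K'$-chart for every $K'\ge K$.

**3.3 Lemma.** *If $g$ is affine, there is a $K$ such that every $x\in X$ has a $K$-chart. If $\nabla g$ is locally Lipschitz and LICQ holds at $\bar x$, the same is true for all $x\in X$ near $\bar x$.*

*Proof.* Let $g$ be affine. If a system $g_J=0$ is inconsistent, the affine space $g_J(\mathbb R^n)$ has positive distance from the origin. Hence there is an $\eta>0$ such that, for every $x\in X$, the system with $J=\{i\mid g_i(x)\le\eta\}$ is consistent.

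For each such $J$, fix a point $p$ with $g_J(p)=0$ and generators $d^1,\dots,d^N$ of the polyhedral cone $\{d\mid\nabla g_Jd\ge0\}$. This cone contains $x-p$. Thus $x=\Theta(t)$ for some $t\ge0$, where $\Theta(t'):=p+\sum_rt'_rd^r$, and $b_{ir}=\nabla g_i^Td^r\ge0$ for $i\in J$. The remaining constraints exceed $\eta$ at $x$, so they stay positive on $Q$ for large $K$. As there are finitely many $J$, one $K$ serves for all $x$.

In the second case take $J=I(\bar x)$. Complete $g_J$ to a local diffeomorphism $\Gamma$ by affine functions that equal $1$ at $\bar x$. Then $\Theta=\Gamma^{-1}$ and $t=\Gamma(x)$ have the required properties. □

**3.4 Lemma.** *Let $x$ have a $K$-chart, let $0<\mu\le K^{-2}$, and let $y_ig_i(x)=\mu$ for all $i$. Let $s\in[1,2]$ and $\theta=2s/(s+2)$. Then there is a random pair $(\hat x,\hat y)$, taking finitely many values, with*
$$\hat x\in X,\qquad0\le\hat y\le y,\qquad\hat y^Tg(\hat x)=0,\qquad\|\hat x-x\|\le c$$
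*and*
$$\|\mathbb E\hat x-x\|+\mathbb E\|\hat x-x\|^s+\mathbb E\|\hat x-x\|^2+\mathbb E\|\hat y-y\|^2\le c\mu^\theta.\tag{6}$$
*The constant $c$ depends only on $K$ and $m$.*

*Proof.* Put $\sigma:=\mu^{\theta/s}\le\mu^{1/2}\le1/K$. For $t_r>0$, let $u_r:=\mu/t_r$ and $\tau_r:=u_r^{2/s}$. Since $\theta/s+\theta/2=1$, we have $u_r\le\mu^{\theta/2}$ if $t_r\ge\sigma$. If $0<t_r<\sigma$, then $u_r>\mu^{\theta/2}$ and $\tau_r>\sigma>t_r$. Define independent variables $\hat t_r$ as follows.

1. If $t_r=0$ or $t_r\ge\sigma$, let $\hat t_r=t_r$.
2. If $0<t_r<\sigma$ and $\tau_r\le1/K$, let $\hat t_r=\tau_r$ with probability $t_r/\tau_r$, and $\hat t_r=0$ otherwise.
3. If $0<t_r<\sigma$ and $\tau_r>1/K$, let $\hat t_r=0$.

Then $\hat t\in Q$. The mean is preserved in the first two cases, and in the third $t_r=\mu\tau_r^{-s/2}\le K\mu$. Hence $\|\mathbb E\hat t-t\|_\infty\le K\mu$.

Whenever $t_r>0$, we have
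$$u_r^2\Pr(\hat t_r>0)\le\mu^\theta.\tag{7}$$
This is immediate in the first and third cases. In the second, the left side equals $\mu u_r^{1-2/s}$, which is at most $\mu^{1+\theta/2-\theta/s}=\mu^\theta$ because $s\le2$. Since $\tau_r^s=u_r^2$ and $\sigma^s=\mu^\theta$, it follows that $\mathbb E|\hat t_r-t_r|^s\le2\mu^\theta$ in all cases.

Let $\hat x:=\Theta(\hat t)$. Since $\hat t-t$ is bounded and $s\le2$, we obtain the bounds for $\|\hat x-x\|$ and its two moments. The bound for $\mathbb E\hat x-x$ follows from
$$\|\hat x-x-\nabla\Theta(t)(\hat t-t)\|\le K\|\hat t-t\|^2.$$

Finally, let $\hat y_i:=y_i$ if $g_i(\hat x)=0$, and $\hat y_i:=0$ otherwise. For $i\notin J$ we have $y_i\le K\mu$. If $i\in J$ and $\hat y_i\ne y_i$, then $b_{ir}>0$ and $\hat t_r>0$ for some $r$. For this $r$ we have $t_r>0$ and $y_i\le\mu/(b_{ir}t_r)\le Ku_r$. So (7) gives $\mathbb E(\hat y_i-y_i)^2\le K^2N\mu^\theta$. □

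The next estimate takes the place of [10, Lemma 3.10].

**3.5 Lemma.** *Let $x^*$ be a weak Minty solution and let (A), (B) or (C) hold. For each $R>0$ there are $C_R,\delta_R>0$ such that every solution of (1) with $\|x\|\le R$ and $0<\mu,\varepsilon\le\delta_R$ satisfies*
$$x^T(x-x^*)\le2\rho\varepsilon\|x\|^2+C_R(1+\|x\|)\frac{\mu^\theta}{\varepsilon}.\tag{8}$$
*If the assumption holds uniformly, $C_R$ and $\delta_R$ do not depend on $R$. Under (A), one can take $C_R=m$ and $\delta_R=\infty$.*

*Proof.* Under (A), we have $F(x)^T(x-x^*)\ge0$. As in [10], this gives
$$\varepsilon x^T(x-x^*)\le y^T\nabla g(x)(x-x^*)\le y^T(g(x)-g(x^*))\le m\mu.$$

From now on $\delta_R\le1$. The letter $c$ denotes constants independent of $w,\mu,\varepsilon$, and also of $R$ in the uniform cases.

Under (B), we pass to a nearby exact normal vector, as in the Brøndsted–Rockafellar theorem [4]. Let $q=x-F(x)-\varepsilon x$ and $\hat x=P_0(q)$. Since $x=P_\mu(q)$, Lemma 2.3 gives $\|\hat x-x\|\le\sqrt{m\mu}$. The vector $\hat v=F(\hat x)+q-\hat x$ belongs to $T(\hat x)$ and satisfies $\|\hat v+\varepsilon x\|\le c\sqrt\mu$. By (3),
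$$0\le\hat v^T(\hat x-x^*)+\rho\|\hat v\|^2\le-\varepsilon x^T(x-x^*)+2\rho\varepsilon^2\|x\|^2+c(1+\|x\|)\sqrt\mu.$$

Now assume (C). For small $\delta_R$, all points $x$ in question have $K$-charts with a common $K$. For affine $g$, this is Lemma 3.3. Otherwise, cover the compact set $S\cap\{\|x\|\le R\}$ by finitely many open neighbourhoods from Lemma 3.3 and apply Lemma 3.1. Take $\delta_R\le K^{-2}$, and let $(\hat x,\hat y)$ be given by Lemma 3.4.

The map $G:=L(\cdot,y)$ is $s$-smooth, with constants at most $c$, on a convex set containing $x$ and all values of $\hat x$. On this set also $\|\nabla g\|\le c$. In the uniform case, this holds because $G-F$ and $\nabla g$ are constant. Otherwise it holds because $x$, $\hat x$ and $y$ are bounded.

Put $\Delta:=G(\hat x)-G(x)=G(\hat x)+\varepsilon x$. By (5) and (6),
$$\|\mathbb E\Delta\|+\mathbb E\|\Delta\|^2\le c\mu^\theta.$$
By (2), the vector
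$$\hat v:=L(\hat x,\hat y)=G(\hat x)+\nabla g(\hat x)^T(y-\hat y)$$
belongs to $T(\hat x)$. It satisfies $\mathbb E\|\hat v\|^2\le2\varepsilon^2\|x\|^2+c\mu^\theta$. For its first summand,
$$\begin{aligned}\mathbb E\big[G(\hat x)^T(\hat x-x^*)\big]&=-\varepsilon x^T(x-x^*)-\varepsilon x^T(\mathbb E\hat x-x)+(\mathbb E\Delta)^T(x-x^*)+\mathbb E\big[\Delta^T(\hat x-x)\big]\\&\le-\varepsilon x^T(x-x^*)+c(1+\|x\|)\mu^\theta.\end{aligned}$$
For the second, concavity, $y\ge\hat y\ge0$ and $g(x^*)\ge0$ give
$$(y-\hat y)^T\nabla g(\hat x)(\hat x-x^*)\le(y-\hat y)^Tg(\hat x)\le m\mu+c\|y-\hat y\|\,\|\hat x-x\|.$$
By (6), the right side has expectation at most $c\mu^\theta$. Applying (3) to $(\hat x,\hat v)$ and taking expectations now proves (8). □

Since $F+\varepsilon\,\mathrm{Id}$ need not be monotone, solvability of (1) requires a separate argument. Let $\Omega_R:=\{x\mid\|x\|<R\}$.

**3.6 Lemma.** *In the setting of Lemma 3.5, let $x^*$ be proper, $R>\|x^*\|$, $0<\mu,\varepsilon\le\delta_R$, and*
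$$4\rho\varepsilon R^2+C_R(1+R)\mu^\theta/\varepsilon<(R-\|x^*\|)^2.\tag{9}$$
*Then $H_\mu[F+\varepsilon\,\mathrm{Id}]$ has no zero on $\partial\Omega_R$ and has degree one on $\Omega_R$.*

*Proof.* For $\lambda>0$ with $\rho\lambda<1$, let $G_\lambda(x):=F(x)+\lambda(x-x^*)$. At a zero $x$ of $H_0[G_\lambda]$, inequality (3) gives
$$\lambda\|x-x^*\|^2\le\rho\lambda^2\|x-x^*\|^2.$$
So $x^*$ is the only zero. The degree of $H_0[G_\lambda]$ is therefore the same for all these $\lambda$ and all bounded open neighbourhoods $U$ of $x^*$.

To compute it, deform $G_\lambda$ linearly into $x\mapsto x-x^*$. If $X$ is bounded, choose $U\supset X$. Otherwise choose $\lambda>\ell$ and a small ball $U$ around $x^*$; by (4), every map $G$ of the homotopy then satisfies $G(x)^T(x-x^*)>0$ on $X\cap\partial U$. In both cases $H_0[G]$ has no zero on $\partial U$. At the end of the homotopy, $H_0[G](x)=x-x^*$. Hence the degree is one. By (9), this applies to $\lambda=\varepsilon$ and $U=\Omega_R$.

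Next consider $H_0[F+\varepsilon(\cdot-\beta x^*)]$ for $\beta\in[0,1]$. By (3), a zero with $\|x\|=R$ would satisfy
$$(R-\|x^*\|)^2\le\beta\|x-x^*\|^2+(1-\beta)x^T(x-x^*)=(x-\beta x^*)^T(x-x^*)\le4\rho\varepsilon R^2,$$
contrary to (9). Finally, (8) and (9) exclude zeros of $H_{\mu'}[F+\varepsilon\,\mathrm{Id}]$ on $\partial\Omega_R$ for $0<\mu'\le\mu$. Lemma 2.3 and homotopy invariance complete the proof. □

We can now state the main result.

**3.7 Theorem.** *Suppose that a Slater point and a proper weak Minty solution $x^*$ exist, and that (A), (B) or (C) holds, with exponent $\theta$. Let $\{\mu_k\},\{\varepsilon_k\}$ be positive null sequences, and put $\gamma:=\limsup_k\mu_k^\theta/\varepsilon_k$.*

*(a) Let the assumption hold uniformly and let $\gamma<\infty$. Then PVIP$(X,F,\mu_k,\varepsilon_k)$ is solvable for all large $k$, and for all $k$ under (A). Every sequence of solutions $\{w^k\}$ is bounded, and all its accumulation points are KKT-points.*

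*(b) In general, for each $R>\|x^*\|$ there is a $\gamma_R>0$, independent of the sequences, with the following property. If $\gamma\le\gamma_R$, then PVIP$(X,F,\mu_k,\varepsilon_k)$ has a solution with $\|x^k\|<R$ for all large $k$. Every sequence of such solutions is bounded, and all its accumulation points are KKT-points.*

*(c) If $\gamma=0$ and $x^*$ has least norm in $S$, then $x^k\to x^*$ in (a) and (b). If LICQ also holds at $x^*$, then $\{w^k\}$ converges.*

*Proof.* Put
$$\gamma_R:=\frac{(R-\|x^*\|)^2}{2C_R(1+R)}.$$
If $\gamma\le\gamma_R$, then (9) holds for large $k$. Thus (b) follows from Lemmas 3.6 and 3.1.

In the uniform case $\gamma_R\to\infty$ as $R\to\infty$, which gives solvability for large $k$. Under (A), any pair $\mu,\varepsilon>0$ satisfies (9) for large $R$. By (8), every solution satisfies
$$(1-2\rho\varepsilon_k)\|x^k\|^2\le\|x^*\|\,\|x^k\|+C(\gamma+1)(1+\|x^k\|)$$
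for large $k$. Hence $\{x^k\}$ is bounded, and Lemma 3.1 proves (a).

If $\gamma=0$, then (8) shows that every accumulation point $\bar x\in S$ satisfies $\bar x^T(\bar x-x^*)\le0$. Equivalently,
$$\|\bar x-x^*\|^2\le\|x^*\|^2-\|\bar x\|^2.$$
The right side is nonpositive, so $\bar x=x^*$. Under LICQ the multiplier at $x^*$ is unique, and (c) follows. □

For monotone $F$, assumption (A) holds for every $x^*\in S$. Moreover, (1) has only one solution, because $F+\varepsilon\,\mathrm{Id}+\mu\nabla B$ is strongly monotone. So part (a) recovers [10, Theorem 3.11], with a Slater point in place of LICQ.

## 4 A Local Uniqueness Result

We now give conditions under which the solutions in Theorem 3.7(b) are unique and form a smooth path, for $\mu$ up to a small multiple of $\varepsilon$. In this section $F\in C^3$ and $g\in C^4$. Positive definite matrices need not be symmetric.

**4.1 Definition.** Let LICQ hold at $\bar x\in S$, and let $\bar y$ be its multiplier. We call $\bar x$ *regular* if there are $\bar\rho\ge0$ and $\bar\lambda>0$ with $\bar\rho\bar\lambda<1$ such that $\nabla_xL(\bar x,\bar y)+\bar\lambda\,\mathrm{Id}$ is positive definite and
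$$(v-v')^T(x-x')\ge-\bar\rho\|v-v'\|^2\tag{10}$$
for all points $(x,v),(x',v')$ of the graph of $T$ near $(\bar x,0)$.

Inequality (10) is local cohypomonotonicity [6, 13]. Suppose that it holds on the whole graph and that $F$ is $\ell$-Lipschitz with $\bar\rho\ell<1$, as in [1]. Then every solution is a proper weak Minty solution, and it is regular if it satisfies LICQ.

For $y>0$ and $z=g(x)>0$, define
$$M(x,y):=\nabla_xL(x,y)+\sum_{i\in I}\frac{y_i}{z_i}\nabla g_i(x)\nabla g_i(x)^T.$$
The next proof rounds a point and a tangent direction together. Its probabilities come from the classical representation of a weighted least squares solution as a convex combination of basic solutions; see [3].

**4.2 Lemma.** *Let $\bar x$ be regular. There is a $c>0$ such that $M(x,y)$ has no real eigenvalue below $-c\mu$ whenever $(x,y)$ is sufficiently close to $(\bar x,\bar y)$, $y>0$, and $y_ig_i(x)=\mu>0$ for all $i$.*

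*Proof.* All implied constants below are uniform for $(x,y)$ near $(\bar x,\bar y)$. Let $\bar I=I(\bar x)$ and $I_+=\{i\mid\bar y_i>0\}$. Let $A=\nabla g_{\bar I}(x)$, with rows $a_i^T$. The matrix $D:=\nabla_xL(x,y)+\bar\lambda\,\mathrm{Id}$ is uniformly positive definite.

Suppose $M(x,y)d=-\lambda d$ with $\|d\|=1$ and $\lambda>0$. Then $\lambda<\bar\lambda$, since $M(x,y)+\bar\lambda\,\mathrm{Id}$ is positive definite. Put $\eta_i:=-(y_i/z_i)a_i^Td$ for $i\in\bar I$. For $i\notin\bar I$, we have $y_i/z_i=O(\mu)$. Hence $\xi:=(d,\eta)$ solves
$$Dd-A^T\eta=h,\qquad y_i\,a_i^Td+z_i\,\eta_i=0\quad(i\in\bar I),\tag{11}$$
for a vector $h=(\bar\lambda-\lambda)d+O(\mu)$.

*Step 1: rounding the direction.* For $J\subseteq\bar I$, let $\xi^J=(d^J,\eta^J)$ solve
$$Dd^J-A^T\eta^J=h,\qquad a_i^Td^J=0\ \ (i\in J),\qquad\eta^J_i=0\ \ (i\in\bar I\setminus J).$$
With its rows ordered as in (11), this system has determinant $\Delta_J=\det D\,\det(A_JD^{-1}A_J^T)$. By LICQ and positive definiteness, the $\Delta_J$ lie between two positive constants. In particular, the $\xi^J$ are bounded.

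Apply Cramer's rule to (11), and expand the determinants linearly in each of the last $|\bar I|$ rows. This gives $\xi=\sum_J\pi_J\xi^J$, where the $\pi_J$ sum to one and are proportional to
$$\Delta_J\prod_{i\in J}y_i\prod_{i\in\bar I\setminus J}z_i.$$
Choose $J$ at random according to $\pi$. Put $p_i:=\Pr(i\in J)$ and $q_i:=1-p_i$. Pairing $J$ with $J\cup\{i\}$ shows that $p_i/q_i$ is within constant factors of $y_i/z_i$.

Let $V:=\mathbb E\|d^J-d\|^2$. Since $A^T(\eta^J-\eta)=D(d^J-d)$, LICQ gives $\mathbb E\|\xi^J-\xi\|^2=O(V)$.

*Step 2: rounding the point.* For $i\in\bar I\setminus I_+$, put
$$(\hat y_i,\hat z_i):=\begin{cases}(y_i/p_i,\,0)&\text{if }i\in J,\\(0,\,z_i/q_i)&\text{if }i\notin J.\end{cases}$$
This pair has mean $(y_i,z_i)$ and size $O(y_i+z_i)$. Its components have variances $y_i^2q_i/p_i$ and $z_i^2p_i/q_i$, both $O(\mu)$.

For $i\in I_+$, put $(\hat y_i,\hat z_i):=(y_i,0)$; here $z_i$ and $q_i$ are $O(\mu)$. For $i\notin\bar I$, put $\hat y_i:=0$; here $y_i=O(\mu)$.

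Let $\Gamma$ be the diffeomorphism from the proof of Lemma 3.3. Define $\hat x$ by replacing the coordinates $z_i$, $i\in\bar I$, of $\Gamma(x)$ by $\hat z_i$. Write $\omega=(x,y)$ and $\hat\omega=(\hat x,\hat y)$. All values of $\hat\omega$ tend to $(\bar x,\bar y)$ as $\omega$ does, and
$$\|\mathbb E\hat\omega-\omega\|+\mathbb E\|\hat\omega-\omega\|^2=O(\mu).\tag{12}$$

*Step 3: using (10).* For $\omega'=(x',y')$ and $\xi'=(d',\eta')$, define $\Psi(\omega',\xi'):=e^Tu+\bar\rho\|u\|^2$, where
$$e=\nabla\Gamma(x')^{-1}\nabla\Gamma(x)d',\qquad u=\nabla_xL(x',y')e-\nabla g_{\bar I}(x')^T\eta'.$$
Suppose $I_+\subseteq J$, extend $\eta^J$ by zeros, and consider
$$x(\tau)=\Gamma^{-1}\big(\Gamma(\hat x)+\tau\nabla\Gamma(x)d^J\big),\qquad y(\tau)=\hat y+\tau\eta^J.$$
For small $|\tau|$, we have $g_i(x(\tau))=0<y_i(\tau)$ if $i\in J$, and $y_i(\tau)=0<g_i(x(\tau))$ if $i\notin J$. By (2), the curve $(x(\tau),L(x(\tau),y(\tau)))$ lies in the graph of $T$, near $(\bar x,0)$. Its derivative at $0$ is the pair $(e,u)$ belonging to $(\hat\omega,\xi^J)$. So (10) gives $\Psi(\hat\omega,\xi^J)\ge0$. The event $I_+\not\subseteq J$ has probability $O(\mu)$, and therefore
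$$\mathbb E\Psi(\hat\omega,\xi^J)\ge-O(\mu).$$

*Step 4: averaging.* The first and second derivatives of $\Psi$ are bounded on the relevant set. Thus
$$\Psi(\hat\omega,\xi^J)=\Psi(\omega,\xi^J)+\nabla_{\omega'}\Psi(\omega,\xi)^T(\hat\omega-\omega)+O\big(\|\xi^J-\xi\|\,\|\hat\omega-\omega\|+\|\hat\omega-\omega\|^2\big).$$
Together with (12), this yields $\mathbb E\Psi(\omega,\xi^J)\ge-O(\mu+\sqrt{\mu V})$.

On the other hand, $\Psi(\omega,\xi^J)=\psi(d^J)$, where
$$\psi(e):=e^T(h-\bar\lambda e)+\bar\rho\|h-\bar\lambda e\|^2.$$
The quadratic part of $\psi$ is $-\nu\|e\|^2$, with $\nu=\bar\lambda(1-\bar\rho\bar\lambda)>0$. Since $\mathbb Ed^J=d$,
$$\mathbb E\Psi(\omega,\xi^J)=\psi(d)-\nu V=-\lambda(1-\bar\rho\lambda)-\nu V+O(\mu).$$
Combining the two relations and using Young's inequality, we obtain
$$\lambda(1-\bar\rho\bar\lambda)\le O\big(\mu+\sqrt{\mu V}\big)-\nu V\le O(\mu).\qquad\square$$

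**4.3 Theorem.** *Let $F\in C^3$ and $g\in C^4$. Suppose that $x^*$ is a proper weak Minty solution and that every solution is regular. For each $R>\|x^*\|$, there are $\alpha,\bar\varepsilon>0$ such that (1) has exactly one solution $w(\mu,\varepsilon)$ with $\|x\|<R$ whenever $0<\varepsilon<\bar\varepsilon$ and $0<\mu<\alpha\varepsilon$. The Jacobian of $\Phi(\cdot;\mu,\varepsilon)$ is nonsingular at this solution, and $w(\mu,\varepsilon)$ is continuously differentiable in $(\mu,\varepsilon)$.*

*Proof.* For small $\alpha$ and $\bar\varepsilon$, every solution with $\|x\|\le R$ satisfies
$$\det(M(x,y)+\varepsilon\,\mathrm{Id})>0.$$
Otherwise there would be such solutions with $\varepsilon_k\to0$ and $\mu_k/\varepsilon_k\to0$ for which $M(x^k,y^k)$ has a real eigenvalue at most $-\varepsilon_k$. By Lemma 3.1 a subsequence converges to a KKT-point, and this contradicts Lemma 4.2.

At a zero $x\in\Omega_R$, the Jacobian of $H_\mu[F+\varepsilon\,\mathrm{Id}]$ equals
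$$(\mathrm{Id}+\mu\nabla^2B(x))^{-1}(M(x,y)+\varepsilon\,\mathrm{Id}),$$
so its determinant is positive. Assumption (C) holds with $s=2$ and $\theta=1$. After decreasing $\alpha$ and $\bar\varepsilon$, Lemma 3.6 shows that the degree is one. Hence there is exactly one zero in $\Omega_R$.

At a solution of (1), the gradient of $\varphi_\mu$ at $(y_i,z_i)$ is $2(z_i,y_i)/(y_i+z_i)$. Eliminating $\Delta y$ and $\Delta z$ from $\nabla\Phi\,\Delta w=0$ therefore leaves $(M(x,y)+\varepsilon\,\mathrm{Id})\Delta x=0$. So $\nabla\Phi$ is nonsingular, and the implicit function theorem gives the last assertion. □

## 5 Sharpness Results

### 5.1 The exponent

The exponent in (C) is optimal even for two bound constraints and arbitrarily small $\rho>0$.

**5.1 Theorem.** *Let $s\in[1,2]$, $\theta=2s/(s+2)$ and $\rho\in(0,1)$. Write $x=(a,b,t)\in\mathbb R^3$, and let $g(x)=(b,t)$. There is a map $F$ with the following properties.*

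*(a) $F$ is $s$-smooth on $\mathbb R^3$, with constants independent of $\rho$.*

*(b) The origin is a proper weak Minty solution with constant $\rho$.*

*(c) System (1) has exactly one solution for all $\mu,\varepsilon>0$. If $\mu,\varepsilon\to0$ and $\mu^\theta/\varepsilon\to\gamma\in(0,\infty]$, this solution satisfies $a\sqrt{1+a^2}\to\rho\gamma$.*

*Proof.* Choose $\chi\in C^\infty(\mathbb R)$ with support in $[1/2,2]$, $0\le\chi\le1$ and $\chi(1)=1$. For $b>0$, put
$$\kappa(b):=\Big(\frac b{1+b}\Big)^s,\qquad f(b,t):=\kappa(b)^2\chi(t/b^2).$$
Extend both functions by zero for $b\le0$, and define
$$F(a,b,t):=\Big(-\frac{\rho f(b,t)}{\sqrt{1+a^2}},\ \ b\,\kappa(b),\ \ \kappa(b)\Big).$$

(a) The last two components are $s$-smooth. The factor $(1+a^2)^{-1/2}$ and its derivatives are bounded, so it suffices to examine $f$. For $b>0$ and $\beta:=\min\{b,1\}$, differentiation gives
$$|f|\le\beta^{2s},\qquad\|\nabla f\|\le c\beta^{2s-2},\qquad\|\nabla^2f\|\le c\beta^{2s-4}.$$
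Thus $f$ is bounded and Lipschitz. For $s>1$ it is $C^1$, with $\nabla f=0$ on $\{b\le0\}$.

Let $s>1$. Take two points at distance $r$, and let $\beta$ belong to the one with larger $b$, which we may assume positive. If $r\ge\beta^2/2$, both gradients are $O(r^{s-1})$. If $r<\beta^2/2$, then $b\ge\beta/2$ on the connecting segment, and the gradients differ by $O(\beta^{2s-4}r)=O(r^{s-1})$.

(b) We have $F(0)=0$. Since $X$ is a cone, every $v\in T(x)$ satisfies
$$v^Tx=F(x)^Tx\ge-\rho f(b,t).$$
If $f(b,t)\ne0$, then $t>0$. In that case $v_3=\kappa(b)$, so $f\le\|v\|^2$. This proves (3). Since $f\le b^2$, inequality (4) holds with $\ell=\rho$.

(c) System (1) is equivalent to $b,t>0$ and
$$b^2(\kappa(b)+\varepsilon)=\mu,\qquad t(\kappa(b)+\varepsilon t)=\mu,\qquad\varepsilon a\sqrt{1+a^2}=\rho f(b,t).$$
These equations determine $b$, $t$ and $a$ uniquely, in this order.

In the limit considered, $\varepsilon=O(\mu^\theta)$. The first equation gives $b=O(\mu^{1/(s+2)})$. Hence $\varepsilon b^2=o(\mu)$, and so $b^{s+2}\sim\mu$. Therefore $\kappa(b)\sim\mu^{\theta/2}$, $\varepsilon=o(\kappa(b))$ and $t\le\mu/\kappa(b)\to0$. It follows that
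$$\frac t{b^2}=\frac{\kappa(b)+\varepsilon}{\kappa(b)+\varepsilon t}\to1.$$
Thus $f(b,t)\sim\mu^\theta$, and the third equation proves the claim. □

**5.2 Corollary.** *Fix $s\in[1,2]$ and positive null sequences $\{\mu_k\},\{\varepsilon_k\}$. Consider all problems with a Slater point and a proper weak Minty solution $x^*$ for which (C) holds uniformly with this $s$.*

*(a) The iterates are bounded for all these problems if and only if $\mu_k=O(\varepsilon_k^{1/2+1/s})$.*

*(b) We have $x^k\to x^*$ for all those in which $x^*$ has least norm if and only if $\mu_k=o(\varepsilon_k^{1/2+1/s})$.*

*Proof.* Note that $1/\theta=1/2+1/s$. Sufficiency is Theorem 3.7. For necessity, apply Theorem 5.1 along a subsequence on which $\mu_k^\theta/\varepsilon_k$ tends to its upper limit. □

### 5.2 The other restrictions

**5.3 Example.** *Without uniformity, both the ball and the small constant in Theorem 3.7(b) are needed, even for analytic data.* Let $x=(a,t)$, $g(x)=t$ and
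$$F(a,t)=\Big(-\frac{\tanh(t(1+a^2)^2)}{1+a^2},\ 1\Big).$$
The solution set is the line $t=0$. Let $v\in T(x)$. If $t=0$, then $v_1=0$ and $v^Tx=0$. If $t>0$, then $v_2=1$ and $v^Tx\ge-1/2$. Hence (3) holds for $x^*=0$ with $\rho=1/2$. Since $F(x)^Tx\ge t(1-|a|(1+a^2))$, inequality (4) holds with $\ell=0$.

All graph points with $\|v\|<1$ have $t=v_1=0$, so every solution is regular with $\bar\rho=0$. Thus Theorems 3.7 and 4.3 apply. There is no Minty solution: for any $a^*$, the quantity $F(a,t)^T(a-a^*,t)$ is negative for large $a$ and sufficiently small $t>0$.

For $\mu=\alpha\varepsilon$, system (1) reads
$$t(1+\varepsilon t)=\alpha\varepsilon,\qquad a=\frac{\tanh(t(1+a^2)^2)}{\varepsilon(1+a^2)}.$$
The last expression tends to $\alpha(1+a^2)$ locally uniformly as $\varepsilon\to0$. For fixed $\varepsilon$, it tends to $0$ as $a\to\infty$. By the intermediate value theorem, for every $\alpha>0$ some solutions escape to infinity. For $\alpha>1/2$ all of them do, since $a=\alpha(1+a^2)$ has no real root.

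**5.4 Example.** *Under (B), the exponent $1/2$ in Theorem 3.7(c) cannot be increased.* Let $x=(a,t)$, $u=\max\{a-1,0\}$, and
$$g(x)=(t,\ t-u^2/2),\qquad F(x)=(u^2-u,\ 1).$$
The elements of $T(x)$ are $v=(u^2-pu,\,p)$ with $p\le1$, where $p=1$ unless $t=u^2/2$. Therefore
$$v^Tx\ge(1+u)(u^2-pu)+pu^2/2\ge u^2/2-pu\ge-\|v\|^2/2.$$
So the origin is a proper weak Minty solution of least norm, with $\rho=1/2$ and $\ell=0$.

Let $\mu\ge16\varepsilon^2$ be small, and let $a=1+u$ with $0\le u\le\sqrt\mu$. System (1) becomes
$$\frac\mu t+\frac\mu{t-u^2/2}=1+\varepsilon t,\qquad u^2-u+\frac{\mu u}{t-u^2/2}+\varepsilon(1+u)=0.$$
The first equation defines $t\in(u^2/2,3\mu)$ as a continuous function of $u$, with $t>2\mu$ at $u=\sqrt\mu$. The left side of the second is positive at $u=0$. At $u=\sqrt\mu$ it is at most $5\mu/4-\sqrt\mu/12<0$. Hence there are solutions converging to $(1,0)\ne x^*$.

The choice $\mu=16\varepsilon^2$ proves the claim. It also shows that, for nonlinear $g$ and $s=1$, LICQ in (C) cannot be replaced by a Slater point.

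## 6 Final Remarks

For monotone problems, the admissible coupling of $\mu$ and $\varepsilon$ does not depend on the smoothness of $F$. For problems with a proper weak Minty solution it does, and Corollary 5.2 determines it exactly for affine constraints and uniformly smooth maps.

Like [10, Theorem 3.11], our results concern exact solutions of the perturbed problems. They do not bound the number of Newton steps, and we do not claim that they contain the $P_0$ and $P_*$ theories. Two questions remain open. We do not know the best exponent for smooth nonlinear constraints that satisfy only Slater's condition. Nor do we know how far the smoothness assumptions of Theorem 4.3 can be reduced.
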